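# An exact Borel–Cantelli lemma for nested targets and recursive conditional quantiles for functional ergodic data

Claude

*Autonomous unpublished manuscript*

*Un lemme de Borel–Cantelli exact pour des cibles emboîtées et les quantiles conditionnels récursifs pour des données fonctionnelles ergodiques*

**Abstract.** Let $(Z_n)$ be any strictly stationary sequence and let $A_1\supset A_2\supset\cdots$ be measurable sets. We prove that, almost surely, $Z_n\in A_n$ infinitely often if and only if $\sum 1/G_n=\infty$, where $G_n$ is the time between the two visits to $A_n$ that surround the origin. No mixing is assumed. As a consequence, Kurzweil's shrinking target theorem extends from toral translations to all ergodic processes. We apply these results to the recursive kernel estimator of a conditional quantile with a functional ergodic covariate. For nonincreasing bandwidths, under a Markov-type condition on the responses and local regularity of the conditional law, we characterize strong consistency at a point. We also characterize the processes for which the rate of independent data holds, in probability, for all admissible bandwidths.

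**Résumé.** Pour toute suite strictement stationnaire et toute suite décroissante de cibles, nous donnons un critère de Borel–Cantelli nécessaire et suffisant. Nous en déduisons, pour des fenêtres décroissantes et sous des hypothèses de type markovien et de régularité locale, la condition exacte de convergence de l'estimateur récursif des quantiles conditionnels pour des données fonctionnelles ergodiques.

## Version française abrégée

Considérons une suite strictement stationnaire $(Z_i)_{i\in\mathbb Z}$ et des ensembles emboîtés $A_1\supset A_2\supset\cdots$. Notons $G_n$ la durée entre la dernière visite de $A_n$ aux instants $i\le0$ et la première aux instants $i\ge1$. Posons $N=\sum_n\mathbb 1_{\{Z_n\in A_n\}}$ et $\Lambda=\sum_n1/G_n$. Nous montrons que $\mathbb E[\Lambda\mathbb 1_{\{N<k\}}]\le k$ pour tout entier $k\ge1$, et que $\{N=\infty\}=\{\Lambda=\infty\}$ presque sûrement. En prenant pour cibles les boules $B(x,a_n)$, on obtient le résultat suivant.

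**Théorème 1.** *Sous (H1)–(H3), si $a_n$ décroît vers $0$, l'estimateur récursif converge presque sûrement vers $t_\alpha(x)$ si et seulement si $\sum_n1/G_n=\infty$ presque sûrement.*

## 1. Introduction

Consider a strictly stationary process $(X_i,Y_i)_{i\in\mathbb Z}$, where $Y_i$ is real and $X_i$ belongs to a semi-metric space $(\mathcal F,d)$. Write $F^x$ for the conditional distribution function of $Y_1$ given $X_1=x$. For fixed $x\in\mathcal F$ and $\alpha\in(0,1)$, the quantity to be estimated is $t_\alpha=t_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\}$. Benziadi, Laksaci and Tebboune [2] proposed the recursive estimator

$$\widehat t_n=\inf\{y:\widehat F_n(y)\ge\alpha\},\qquad \widehat F_n(y)=\frac{\sum_{i=1}^nK(d(x,X_i)/a_i)\,\mathbb 1_{\{Y_i\le y\}}}{\sum_{i=1}^nK(d(x,X_i)/a_i)},$$

with kernel $K$ and bandwidths $a_i$. We set $\widehat t_n=+\infty$ when the denominator vanishes.

The aim of [2], following Laïb and Louani [14], was to replace the mixing conditions of functional statistics [6] by ergodicity. The result of [2], however, needs more than ergodicity. It assumes that the conditional probabilities of the events $\{X_i\in B(x,a_i)\}$ given the past are positive, have small deterministic bounds, and satisfy a law of large numbers. This leaves open the question of when the estimator converges for a given ergodic process. For independent data, the condition is the divergence of $\sum\mathbb P(X_1\in B(x,a_n))$; see Greblicki and Pawlak [9] for regression in finite dimension.

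Behind this question lies the shrinking target problem: given nested sets $A_n$, does a stationary sequence satisfy $Z_n\in A_n$ infinitely often? Lévy's conditional Borel–Cantelli lemma is a tautology when the past determines the future. The usual test $\sum\mathbb P(Z_0\in A_n)=\infty$ can fail, even for mixing analytic systems (Fayad [5]).

Exact answers are known for particular models. Kurzweil [13] proved that the usual test is valid for a toral translation exactly when the translation vector is badly approximable; see also Tseng [18]. Fuchs and Kim [7] found the exact series for circle rotations, and Dedecker, Merlevède and Rio [4] treated regenerative Markov chains. For wider classes, sufficient conditions rely on mixing rates [4] or on decay of correlations (Haydn et al. [11]). Galatolo and Kim [8], and recently Bajović and Petković [1], related the problem to logarithm laws for waiting times; it is shown in [8] that these laws are strictly weaker than the validity of the usual test. For arbitrary stationary sequences, Tanny [17] and O'Brien [16] obtained zero–one laws and a symmetry under time reversal.

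Our purpose is to give a series test that is necessary and sufficient for every stationary sequence and every nested sequence of targets (Proposition 1). Its terms are the reciprocals of the gaps between visits, and it rests on an inequality that holds under any dependence. To our knowledge, no such test was available. For ergodic processes we then determine exactly which deterministic functions of the target give a valid divergence test (Proposition 2), and when the number of hits always obeys an $L^1$ law of large numbers (Proposition 3). For nonincreasing bandwidths, and under (H1)–(H3) below, these results give necessary and sufficient conditions for the consistency of $\widehat t_n$ and for its convergence at the rate of independent data.

Section 2 introduces the gap series. Section 3 contains the results and reduces them to four lemmas, which are proved in the Appendix. Section 4 is devoted to consequences and special cases.

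## 2. The functional ergodic data framework

Let $B(x,r)=\{x':d(x,x')<r\}$ and $\phi(r)=\mathbb P(X_0\in B(x,r))$. Our only condition on the dynamics of the covariate is the following.

**(H1)** The process is stationary and ergodic, $\phi(r)>0$ for all $r>0$, and $\phi(r)\to0$ as $r\to0$.

Define

$$\tau(r)=\min\{i\ge1:X_i\in B(x,r)\},\qquad \sigma(r)=\max\{i\le0:X_i\in B(x,r)\},$$

and $G(r)=\tau(r)-\sigma(r)$. Thus $\tau(r)$ is the waiting time for the ball, and $G(r)$ is the length of the gap between visits that covers the origin. Both are almost surely finite. Kac's formula [12] reads $\mathbb E[1/G(r)]=\phi(r)$.

A *bandwidth sequence* will always mean a deterministic nonincreasing sequence of positive numbers tending to $0$. With it we associate

$$N_n=\sum_{i=1}^n\mathbb 1_{\{X_i\in B(x,a_i)\}},\qquad \Lambda_n=\sum_{i=1}^n\frac1{G(a_i)},\qquad \Phi_n=\sum_{i=1}^n\phi(a_i).$$

An index $i$ with $X_i\in B(x,a_i)$ is a *hit*. The sequence is *admissible* if $\Phi_n\to\infty$. Both $N_n$ and $\Lambda_n$ have mean $\Phi_n$.

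Given $r_k\downarrow0$ and integers $0=L_0<L_1<\cdots$, the *step sequence* built on $(r_k,L_k)$ is defined by $a_n=r_k$ for $L_{k-1}<n\le L_k$.

Finally, we use two quantities that involve only one ball at a time:

$$\theta=\liminf_{r\to0}\mathbb P\big(\phi(r)\tau(r)\le1\big),$$

$$\varepsilon(M)=\sup_{r,L:\ L\phi(r)\ge M}\ \mathbb E\left|\frac1{L\phi(r)}\sum_{i=1}^L\mathbb 1_{\{X_i\in B(x,r)\}}-1\right|.$$

The function $\varepsilon$ is nonincreasing.

## 3. Hypotheses and results

We make the following assumptions on the response and the kernel.

**(H2)**

(i) For $i\ge1$, the conditional distribution function of $Y_i$ given $(X_j,Y_j)_{1\le j<i}$ and $X_i$ is $F^{X_i}$.

(ii) There are $\delta,c_0>0$ such that $F^x(t_\alpha+u)\ge\alpha+c_0u$ and $F^x(t_\alpha-u)\le\alpha-c_0u$ for $0<u\le\delta$.

(iii) There is a nondecreasing $\omega:(0,\infty)\to[0,1]$ with $\omega(0+)=0$ such that $|F^{x'}(y)-F^x(y)|\le\omega(r)$ whenever $d(x,x')<r$ and $|y-t_\alpha|\le\delta$.

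(iv) $\mathbb P(Y_1=t_\alpha)=0$.

**(H3)** $K$ is measurable and $\kappa\mathbb 1_{[0,1)}\le K\le\mathbb 1_{[0,1)}$ for some $\kappa>0$.

Conditions (H2)(i)–(iii) follow from the assumptions of [2], and (H3) is the kernel condition of [2] up to normalization. Condition (H2)(iv) serves only for the necessity statements.

**Theorem 1.** *Assume (H1)–(H3), and let $(a_n)$ be a bandwidth sequence. The following are equivalent:*

(i) $\sum_n1/G(a_n)=\infty$ *almost surely;*

(ii) $\widehat t_n\to t_\alpha$ *almost surely;*

(iii) $\widehat t_n\to t_\alpha$ *in probability.*

*If they fail, then almost surely the series converges and $\widehat t_n$ is eventually constant.*

**Theorem 2.** *Assume (H1)–(H3), and let $\psi$ be a positive function with $\psi(0+)=0$. The estimator is strongly consistent for every bandwidth sequence with $\sum\psi(a_n)=\infty$ if and only if*

$$\liminf_{r\to0}\mathbb P\big(\psi(r)\tau(r)\le1\big)>0.\tag{1}$$

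*In particular, it is strongly consistent for all admissible sequences if and only if $\theta>0$. The condition $\sum1/\operatorname{median}\tau(a_n)=\infty$ is always sufficient.*

To state the rates, put $c=\kappa c_0$ and $b_n=\Phi_n^{-1}\sum_{i\le n}\omega(a_i)\phi(a_i)$.

**Theorem 3.** *Assume (H1)–(H3).*

(a) *For every bandwidth sequence, all integers $n,k\ge1$, all $\lambda>0$ and all $u\in(0,\delta]$,*

$$\mathbb P(|\widehat t_n-t_\alpha|>u)\le\mathbb P(\Lambda_n<\lambda)+\frac k\lambda+4e^{-c^2u^2k/2}+\frac{2\Phi_nb_n}{cuk}.$$

(b) *The bound $\widehat t_n-t_\alpha=O_{\mathbb P}(b_n+\Phi_n^{-1/2})$ holds for every admissible sequence if and only if the family $\{\phi(r)\tau(r)\}_{r>0}$ is tight.*

(c) *If $\sum_j\varepsilon(2^j)<\infty$, then for every admissible sequence, almost surely,*

$$\widehat t_n-t_\alpha=O\Big(b_n+\sqrt{\log\log\Phi_n/\Phi_n}\Big).$$

The theorems rest on three propositions about a strictly stationary sequence $(Z_i)_{i\in\mathbb Z}$ with values in an arbitrary measurable space.

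Let $A_1\supset A_2\supset\cdots$ be measurable sets and put $V_n=\{i:Z_i\in A_n\}$. By Poincaré recurrence, $V_n$ is almost surely either empty or unbounded in both directions. An *$n$-gap* is an integer interval $[s',s)$, where $s'<s$ are consecutive points of $V_n$. Let $G_n$ be the length of the $n$-gap containing $0$, and let $\tau_n$ be its right endpoint. Both are $\infty$ if $V_n$ is empty.

**Proposition 1.** *Let $(Z_i)$ be strictly stationary and let the sets $A_n$ be nested. Put*

$$N=\sum_{n\ge1}\mathbb 1_{\{Z_n\in A_n\}},\qquad\Lambda=\sum_{n\ge1}\frac1{G_n}.$$

(a) *For every integer $k\ge1$, $\ \mathbb E[\Lambda\,\mathbb 1_{\{N<k\}}]\le k$.*

(b) *The events $\{N=\infty\}$ and $\{\Lambda=\infty\}$ coincide almost surely. If $(Z_i)$ is ergodic, their probability is $0$ or $1$.*

In the next two propositions, $(Z_i)$ is ergodic and $(A(r))_{r>0}$ is an increasing family of measurable sets. We assume that $\phi(r)=\mathbb P(Z_0\in A(r))$ is positive and that $\phi(0+)=0$. The notation of Section 2 applies with $A(r)$ in place of $B(x,r)$.

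**Proposition 2.** *Let $\psi>0$ with $\psi(0+)=0$. Then $N_n\to\infty$ almost surely for every bandwidth sequence with $\sum\psi(a_n)=\infty$ if and only if (1) holds.*

**Proposition 3.** *We have $N_n/\Phi_n\to1$ in $L^1$ for every admissible sequence if and only if $\varepsilon(M)\to0$ as $M\to\infty$. If $\sum_j\varepsilon(2^j)<\infty$, the convergence also holds almost surely.*

**Proof of Proposition 1.** We need two intermediate results. The first is a form of Kac's observation that the origin is uniformly placed in its gap. The second is the main step. Write $R_n=\sum_{i\ge n}1/G_i$.

**Lemma 1.** *Given $(G_n,R_n)$, on $\{G_n<\infty\}$, the variable $\tau_n$ is uniform on $\{1,\dots,G_n\}$.*

**Lemma 2.** *Inequality (a) holds when $A_n=\emptyset$ for all $n$ greater than some $m$.*

Let $N^{(m)}$ and $\Lambda^{(m)}$ be the $m$-th partial sums of $N$ and $\Lambda$. Since $N^{(m)}\le N$, Lemma 2 gives

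$$\mathbb E[\Lambda^{(m)}\mathbb 1_{\{N<k\}}]\le\mathbb E[\Lambda^{(m)}\mathbb 1_{\{N^{(m)}<k\}}]\le k.$$

Monotone convergence proves (a). In particular, $\Lambda<\infty$ almost surely on $\{N<\infty\}$.

For the converse, fix $\lambda>0$. By Lemma 1,

$$\mathbb E\sum_n\frac1n\mathbb 1_{\{\tau_n\le2n\}}\mathbb 1_{\{R_n\le\lambda\}}\le2\,\mathbb E\sum_n\frac1{G_n}\mathbb 1_{\{R_n\le\lambda\}}\le2\lambda.$$

The last inequality holds because the second sum is either zero or equal to the first $R_n$ that does not exceed $\lambda$. On $\{\Lambda\le\lambda\}$, every $R_n$ is at most $\lambda$. Hence $\sum_nn^{-1}\mathbb 1_{\{\tau_n\le2n\}}$ converges almost surely on $\{\Lambda<\infty\}$.

If $Z_s\in A_s$, then nesting gives $\tau_n\le s\le2n$ for all $n\in[s/2,s]$. These indices contribute at least $1/2$ to the series. By the Cauchy criterion, this can happen for only finitely many $s$ when the series converges. This proves that the two events coincide.

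Finally, if $Z_n\in A_n$ infinitely often, then $Z_{n+1}\in A_n$ infinitely often. So $\{N=\infty\}$ is contained in its inverse image under the shift, and is therefore invariant up to a null set. ∎

**Proof of Proposition 2.** Suppose that $\mathbb P(\psi(r)\tau(r)\le1)\ge\eta>0$ for small $r$. Lemma 1 gives

$$\eta\le\mathbb E\min\Big(1,\frac1{\psi(r)G(r)}\Big)\le\mathbb P\Big(\frac1{G(r)}\ge\frac{\eta\psi(r)}2\Big)+\frac\eta2.$$

If $N_n$ does not tend to infinity almost surely, then $\Lambda=\sum1/G(a_n)$ is almost surely finite by Proposition 1. Choose $\lambda$ with $\mathbb P(\Lambda>\lambda)\le\eta/4$. For some $n_0$,

$$\lambda\ge\mathbb E[\Lambda\mathbb 1_{\{\Lambda\le\lambda\}}]\ge\sum_{n\ge n_0}\frac{\eta\psi(a_n)}2\cdot\frac\eta4.$$

Thus $\sum\psi(a_n)<\infty$, which proves sufficiency.

For necessity we use step sequences, as is customary for translations [5,13]. If (1) fails, choose $r_k\downarrow0$ such that the positive integers $L_k=\lfloor1/\psi(r_k)\rfloor$ satisfy $L_k\ge2L_{k-1}$ and $\mathbb P(\tau(r_k)\le L_k)\le2^{-k}$. In the step sequence built on $(r_k,L_k)$, each step contributes at least $1/4$ to $\sum\psi(a_n)$. The $k$-th step contains a hit with probability at most $2^{-k}$. So there are almost surely finitely many hits. ∎

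**Proof of Proposition 3.** Fix $\rho\in(0,1)$. For a bandwidth sequence, consider the finite intervals $I_k=\{n:\rho^{k+1}<\phi(a_n)\le\rho^k\}$, $k\ge0$.

**Lemma 3.** *If $(a_n)$ is constant on each $I_k$, then for all $n\ge1$ and $M\ge1$,*

$$\mathbb E\Big|\frac{N_n}{\Phi_n}-1\Big|\le\varepsilon(M)+\sqrt{\frac{8M}{\rho(1-\rho)\Phi_n}}.$$

For an admissible sequence of this kind, take $M=\sqrt{\Phi_n}$. This gives convergence in $L^1$ when $\varepsilon(M)\to0$.

Suppose moreover that $\sum\varepsilon(2^j)<\infty$, and let $\gamma>1$. The bounds are then summable along $n_j=\min\{n:\Phi_n\ge\gamma^j\}$, so $N_{n_j}/\Phi_{n_j}\to1$ almost surely. Since $N_n$ is nondecreasing and $\Phi_{n_{j+1}}/\Phi_{n_j}\to\gamma$, letting $\gamma\downarrow1$ gives almost sure convergence of the whole sequence.

For a general admissible sequence, replace $a_n$ on each $I_k$ by its largest value there, or by its smallest. With the obvious notation,

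$$N_n^-\le N_n\le N_n^+,\qquad\rho\Phi_n\le\Phi_n^-\le\Phi_n^+\le\Phi_n/\rho.$$

Both convergence statements follow on letting $\rho\uparrow1$.

Conversely, suppose that $\varepsilon(M)\not\to0$. There are $\eta>0$ and pairs $(r_k,L_k)$ such that

$$m_k:=L_k\phi(r_k)\to\infty,\qquad\mathbb E|S_k-m_k|\ge\eta m_k,\qquad\text{where } S_k=\sum_{i=1}^{L_k}\mathbb 1_{\{Z_i\in A(r_k)\}}.$$

Because the sets are nested, $\mathbb P(Z_0\in A(r_k)\triangle A(r_l))=|\phi(r_k)-\phi(r_l)|$. If $\phi(r_k)$ had a positive limit along a subsequence, the mean ergodic theorem for a fixed $A(r_l)$, with $l$ far along that subsequence, would contradict the last display. Hence $r_k\to0$.

Pass to a subsequence with $r_k$ decreasing, $L_k$ increasing and $L_{k-1}=o(m_k)$. For the corresponding step sequence, $0\le N_{L_k}-S_k\le L_{k-1}$. Therefore $\Phi_{L_k}\sim m_k$ and $\liminf\mathbb E|N_{L_k}/\Phi_{L_k}-1|\ge\eta$. ∎

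**Proof of Theorems 1–3.** Let $D_n=\sum_{i\le n}\omega(a_i)\mathbb 1_{\{X_i\in B(x,a_i)\}}$, so that $\mathbb ED_n=\Phi_nb_n$. A standard martingale argument reduces the error to the number of hits.

**Lemma 4.** *Assume (H2)(i)–(iii) and (H3). For $k\ge1$ and $u\in(0,\delta]$,*

$$\mathbb P(|\widehat t_n-t_\alpha|>u,\ N_n\ge k)\le4e^{-c^2u^2k/2}+\frac{2\Phi_nb_n}{cuk}.\tag{2}$$

*Moreover, almost surely on $\{N_n\to\infty\}$,*

$$\widehat t_n-t_\alpha=O\Big(D_n/N_n+\sqrt{\log\log N_n/N_n}\Big)=o(1).\tag{3}$$

If $N_n\to\infty$ almost surely, (3) gives strong consistency. Otherwise $N_n$ is almost surely bounded, by the zero–one law. Then $\widehat t_n$ is eventually constant, equal to $+\infty$ or to one of the $Y_i$. By (H2)(iv), it does not converge to $t_\alpha$ in probability.

Theorems 1 and 2 now follow from Propositions 1 and 2. For the last assertion of Theorem 2, take $\psi(r)=1/\operatorname{median}\tau(r)$. This function satisfies (1), and $\psi\le2\phi$ by the union bound.

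Proposition 1(a), applied with empty targets after time $n$, gives $\mathbb P(N_n<k,\ \Lambda_n\ge\lambda)\le k/\lambda$. Together with (2), this proves Theorem 3(a).

For Theorem 3(b), suppose first that $\{\phi(r)\tau(r)\}$ is tight. By Lemma 1, $\mathbb P(G(r)>s)\le2\,\mathbb P(\tau(r)>s/2)$. Given $\eta>0$, we may therefore choose $M$ with $\mathbb P(\phi(r)G(r)>M)\le\eta$ for all $r$. Now

$$M\Lambda_n\ge\Phi_n-\sum_{i\le n}\phi(a_i)\mathbb 1_{\{\phi(a_i)G(a_i)>M\}},$$

so Markov's inequality gives $\mathbb P(\Lambda_n<\Phi_n/(2M))\le2\eta$. Apply (a) with

$$\lambda=\Phi_n/(2M),\qquad k=\lceil\eta\lambda\rceil,\qquad u=C(b_n+\Phi_n^{-1/2}).$$

Here $u\to0$, since $\Phi_n\to\infty$ and $\omega(a_n)\to0$. The upper limit of the resulting bound is at most

$$3\eta+4e^{-c^2C^2\eta/(4M)}+\frac{4M}{cC\eta},$$

which is below $4\eta$ for large $C$.

If tightness fails, there are $\eta>0$ and pairs $(r_k,L_k)$ with $m_k=L_k\phi(r_k)\to\infty$ and $\mathbb P(\tau(r_k)>L_k)\ge\eta$. Necessarily $r_k\to0$, because $\tau(r)$ is finite and nonincreasing in $r$.

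We extract a subsequence inductively, with $r_k$ decreasing and $L_k$ increasing. Once $L_{k-1}$ is fixed, (H2)(iv) provides $e_k>0$ such that $\min_{1\le i\le L_{k-1}}|Y_i-t_\alpha|\ge e_k$ with probability at least $1-\eta/2$. Take the next pair so far out that

$$L_{k-1}/m_k+\omega(r_k)+m_k^{-1/2}\le e_k/k.$$

The step sequence satisfies $\Phi_{L_k}\ge m_k$. It is thus admissible, and $b_{L_k}+\Phi_{L_k}^{-1/2}\le e_k/k$. With probability at least $\eta/2$, however, the $k$-th step contains no hit and $|\widehat t_{L_k}-t_\alpha|\ge e_k$. So the rate fails.

For Theorem 3(c), Proposition 3 gives $N_n\sim\Phi_n$ almost surely. In particular, $N_i\le C\Phi_i$ for all $i$, with a finite random $C$. Since $\omega(a_i)$ is nonincreasing, summation by parts yields $D_n\le C\Phi_nb_n$. The claim follows from (3). ∎

## 4. Discussions and conclusion

– *On the ergodicity assumption*

The condition $\theta>0$ means that visits to a small ball do not almost all fall in large clusters. Indeed, stationarity gives $\mathbb P(\tau(r)=j)=\mathbb P(Z_0\in A(r),\ \tau(r)\ge j)$; see [10]. Summing over $j\le1/\phi(r)$, we get

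$$\theta=\liminf_{r\to0}\mathbb E\big[\min(\phi(r)\tau(r),1)\mid Z_0\in A(r)\big].\tag{4}$$

Combining (4) with Proposition 2 gives the following.

**Corollary 1.** *In the setting of Proposition 2, suppose that the law of $\phi(r)\tau(r)$ given $Z_0\in A(r)$ converges as $r\to0$. Then every admissible sequence has almost surely infinitely many hits if and only if the limit is not the unit mass at $0$.*

Theorem 5.1 of [11] also starts from a limit law for return times. It requires in addition exponential decay of correlations, a bound on the measure of annuli, no atom at $0$, and $\phi(a_n)\ge1/n$, and it concludes that $\limsup N_n/\Phi_n\ge1$. Corollary 1 shows that none of these four conditions is needed to obtain infinitely many hits.

The next consequence concerns extremes. A stationary real sequence $(W_i)$ has extremal index $\vartheta$ [15] if, for each $s>0$, there are levels $u_n(s)$ such that

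$$n\,\mathbb P(W_0>u_n(s))\to s,\qquad\mathbb P\Big(\max_{1\le i\le n}W_i\le u_n(s)\Big)\to e^{-\vartheta s}.$$

**Corollary 2.** *Let $(W_i)$ be stationary and ergodic, with extremal index $\vartheta$. The equivalence*

$$\mathbb P(W_n>v_n\text{ infinitely often})=1\iff\sum_n\mathbb P(W_0>v_n)=\infty$$

*holds for all nondecreasing sequences $(v_n)$ if and only if $\vartheta>0$.*

*Proof.* Let $v$ increase to the right endpoint of the law of $W_0$. The existence of the levels $u_n(s)$ implies that $\mathbb P(W_0>v)\to0$. Put $n=\lfloor1/\mathbb P(W_0>v)\rfloor$. Eventually $u_n(2)\le v\le u_n(1/2)$, so for the targets $(v,\infty)$ we have

$$1-e^{-\vartheta/2}\le\theta\le1-e^{-2\vartheta}.$$

Apply Proposition 2 with $\psi=\phi$, and the first Borel–Cantelli lemma. If $(v_n)$ reaches the endpoint, both sides of the equivalence fail. If it stays bounded away from the endpoint, both hold by ergodicity. ∎

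Tanny [17] proved that $\limsup W_n/n$ is $0$ or $\infty$ for a nonnegative stationary ergodic sequence. The gap series decides which case occurs.

**Corollary 3.** *Let $(W_i)$ be stationary and nonnegative, and let $G_W(v)$ be the length of the gap around the origin for the target $(v,\infty)$. Almost surely, $W_n/n\to0$ if $\int_0^\infty dv/G_W(v)<\infty$, and $\limsup W_n/n=\infty$ otherwise.*

*Proof.* Apply Proposition 1 with $A_n=(sn,\infty)$ for each rational $s>0$. Since $1/G_W$ is bounded and nonincreasing, each of these series converges exactly when the integral does. ∎

– *On the recursivity of the estimate*

Nesting is the only structure that Proposition 1 uses. It is available because each observation keeps its own bandwidth and the bandwidths do not increase. Bandwidths that are not monotone, which are allowed in [2], are outside the scope of our results.

– *On the mode of convergence and some particular cases*

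Almost sure convergence cannot be replaced by almost complete convergence in Theorem 1. For independent data with $\phi(a_n)=1/(n+1)$, the estimator is strongly consistent, but $\mathbb P(N_n=0)=1/(n+1)$ is not summable. We do not claim that the summability condition in Theorem 3(c) is necessary.

- *The independence case.* Here $\theta=1-e^{-1}$ and $\varepsilon(M)\le M^{-1/2}$. For any process, $\mathbb P(\tau(r)>L)\le\varepsilon(L\phi(r))$, so $\varepsilon(M)\to0$ implies tightness. Thus $\Phi_n\to\infty$ is the exact condition for consistency, and both rates of Theorem 3 hold.

- *The quasi-periodic case.* Let $Z_i=U+i\beta$ be an ergodic translation of the torus $\mathbb T^p$, with $U$ uniform and balls taken in the sup norm, so that $\phi(r)=(2r)^p$. A return at time $q$ requires $\|q\beta\|<2r$. If $\|q\beta\|\ge\eta q^{-1/p}$ for all $q\ge1$, every return time therefore exceeds $\eta^p/\phi(r)$, and $\theta>0$ by (4). Otherwise, for each small $\eta$ there is $q$ with $\|q\beta\|\le\eta q^{-1/p}$. For $r=\sqrt\eta\,q^{-1/p}$, the expectation in (4) is then at most $p\sqrt\eta+(2\sqrt\eta)^p$, so $\theta=0$. This recovers Kurzweil's theorem. Counting results in the spirit of Proposition 3 were obtained for rotations and interval exchanges by Chaika and Constantine [3].

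- *A functional autoregression that is not strongly mixing.* Let $(\zeta_i)$ be independent and uniform on $[0,1]$. Put $X_i=(2^{-j}\zeta_{i-j})_{j\ge0}$, with the sup norm, and let $x$ be in the support. Each $X_i$ determines all its predecessors. The conditional probability of a small ball given the past vanishes with positive probability, so the hypotheses of [2] fail. For $r<1$, visits at lags greater than $\log_2(1/r)$ are independent, and visits at two distinct times have joint probability at most $2r\phi(r)$. The number of visits in $L$ steps thus has variance at most $4L\phi(r)$, and $\varepsilon(M)\le2M^{-1/2}$. Under (H1)–(H3), both rates of Theorem 3 hold for every admissible sequence.

## Appendix

**Proof of Lemma 1.** For $i\ge n$, every $n$-gap is contained in an $i$-gap, unless $V_i$ is empty. So $R_n$ does not change when the origin is moved within its $n$-gap.

Fix $1\le j\le g$ and a Borel set $E\subset[0,\infty]$. The event $\{\tau_n=j,\ G_n=g,\ R_n\in E\}$ says that $[j-g,j)$ is an $n$-gap and that the value of $R_n$ attached to this gap lies in $E$. As $j$ varies, these events are shifts of one another. They have the same probability by stationarity. ∎

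**Proof of Lemma 2.** We use a covering argument along the trajectory, as in the proof of the maximal ergodic inequality.

Let $H_s=\#\{n:Z_s\in A_n\}\le m$. By nesting, $Z_s\in A_n$ exactly when $n\le H_s$. Call the integer interval $[s-H_s,s)$ the *shadow* of $s$. Let $N(t)$ and $\Lambda(t)$ be the variables $N$ and $\Lambda$ computed with the origin at $t$. For $s>t$, we have $Z_s\in A_{s-t}$ exactly when $s-t\le H_s$. Thus $N(t)$ is the number of times $s$ whose shadow contains $t$.

Fix $T\ge1$, and let $t_1<\dots<t_q$ be the points $t\in[1,T]$ with $N(t)<k$. We claim that

$$\sum_{i=1}^q\Lambda(t_i)\le m+k(T+m).\tag{5}$$

We may suppose that $q\ge1$. For $i<q$, choose $s_i\in(t_i,t_{i+1}]$ maximizing $H_s$ on that interval.

An $n$-gap $J$ contributes $\#\{i:t_i\in J\}/|J|\le1$ to the left side of (5). Charge each contributing pair $(n,J)$ to the last $t_i$ in $J$. For a given $n$, at most one gap is charged to each $t_i$, so $t_q$ receives at most $m$ charges. If $(n,J)$ is charged to $t_i$ with $i<q$, then the right endpoint $s$ of $J$ lies in $(t_i,t_{i+1}]$, and hence $n\le H_s\le H_{s_i}$. Therefore

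$$\sum_{i=1}^q\Lambda(t_i)\le m+\sum_{i<q}H_{s_i}.\tag{6}$$

The last sum is the total length of the shadows of $s_1,\dots,s_{q-1}$. Suppose that an integer $v$ lies in the shadows of $s_{i_1},\dots,s_{i_l}$, where $i_1<\dots<i_l$ and $l\ge2$. Then

$$v<s_{i_1}\le t_{i_1+1}\le t_{i_2}<s_{i_2}<\dots<s_{i_l}.$$

So $t_{i_1+1}$ lies in the shadows of $s_{i_2},\dots,s_{i_l}$. This gives $l-1\le N(t_{i_1+1})\le k-1$.

Every integer thus lies in at most $k$ of the selected shadows. These shadows are contained in $(-m,T]$, so their total length is at most $k(T+m)$. With (6), this proves (5).

Taking expectations in (5) and using stationarity, we obtain

$$T\,\mathbb E[\Lambda\mathbb 1_{\{N<k\}}]\le m+k(T+m).$$

Divide by $T$ and let $T\to\infty$. ∎

**Proof of Lemma 3.** Only indices $k$ with $I_k\ne\emptyset$ are considered. Let $r_k$ be the value of the sequence on $I_k$, and put

$$p_k=\phi(r_k),\qquad h_t^k=\mathbb 1_{\{Z_t\in A(r_k)\}},\qquad L_k=\lceil M/p_k\rceil.$$

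Then $M\le L_kp_k\le2M$.

For each $k$, cut $\mathbb Z$ into consecutive blocks of length $L_k$ with a uniform random phase. Take the phases independent of each other and of $(Z_i)$. On a block $J$, let $S_J=\sum_{t\in J}h_t^k$, and define for $t\in J$

$$\xi_t^k=\begin{cases}L_kp_k\,h_t^k/S_J&\text{if }S_J>0,\\ p_k&\text{if }S_J=0.\end{cases}$$

The processes $\xi^k$ are nonnegative, bounded and jointly stationary. Each block carries mass exactly $L_kp_k$. Since an interval contains at most two incomplete blocks,

$$\Big|\sum_{t\in I}(\xi_t^k-p_k)\Big|\le4M\quad\text{for every finite interval }I.\tag{7}$$

In particular, $\mathbb E\xi_t^k=p_k$.

On each block, $\sum_{t\in J}|\xi_t^k-h_t^k|=|S_J-L_kp_k|$. Given the phases, this has expectation at most $L_kp_k\varepsilon(M)$. Averaging over a long interval and using stationarity, we find

$$\mathbb E|\xi_t^k-h_t^k|\le p_k\,\varepsilon(M).\tag{8}$$

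Let $J_k=I_k\cap[1,n]$ and $\Xi_k=\sum_{t\in J_k}\xi_t^k$. Then $\mathbb E\sum_k\Xi_k=\Phi_n$, and (8) gives $\mathbb E|N_n-\sum_k\Xi_k|\le\varepsilon(M)\Phi_n$.

For $k\le l$, shift each term of the covariance by $-t$:

$$\operatorname{Cov}(\Xi_k,\Xi_l)=\sum_{s\in J_k}\sum_{t\in J_l}\mathbb E\big[(\xi_s^k-p_k)\xi_t^l\big]=\sum_{s\in J_k}\mathbb E\Big[\xi_0^l\sum_{t\in J_l}(\xi_{s-t}^k-p_k)\Big].$$

Since $s-J_l$ is an interval, (7) bounds this by $4M|J_k|p_l$. Moreover, $\sum_{l\ge k}p_l\le p_k/(\rho(1-\rho))$. Hence

$$\operatorname{Var}\Big(\sum_k\Xi_k\Big)\le\frac{8M\Phi_n}{\rho(1-\rho)}.$$

The triangle and Cauchy–Schwarz inequalities complete the proof. ∎

**Proof of Lemma 4.** Put $K_i=K(d(x,X_i)/a_i)$ and

$$Q_n(y)=\sum_{i=1}^nK_i\big(\mathbb 1_{\{Y_i\le y\}}-F^{X_i}(y)\big).$$

Suppose that $N_n\ge1$ and $\widehat t_n>t_\alpha+u$. Then $\widehat F_n(t_\alpha+u)<\alpha$, and so

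$$-Q_n(t_\alpha+u)\ge\sum_{i\le n}K_i\big(F^{X_i}(t_\alpha+u)-\alpha\big)\ge cuN_n-D_n.$$

In the same way, $\widehat t_n<t_\alpha-u$ implies $Q_n(t_\alpha-u)\ge cuN_n-D_n$. Consequently,

$$|\widehat t_n-t_\alpha|>u\ \Longrightarrow\ cuN_n\le D_n+\max_\pm|Q_n(t_\alpha\pm u)|.\tag{9}$$

By (H2)(i) and Hoeffding's lemma, $\exp(sQ_n(y)-s^2N_n/8)$ is a supermartingale starting from $1$, for every real $s$. Taking $s=\pm4v$ with $v>0$ gives

$$\mathbb P(N_n\ge k,\ |Q_n(y)|\ge vN_n)\le2e^{-2v^2k}.$$

Use this with $v=cu/2$ and $y=t_\alpha\pm u$, and bound $\mathbb P(D_n\ge cuk/2)$ by Markov's inequality. In view of (9), this proves (2).

Next, the maximal inequality for nonnegative supermartingales, with $s=\pm4z2^{-j}$, gives

$$\mathbb P\big(\exists n:\ N_n\le2^j,\ |Q_n(y)|\ge z\big)\le2e^{-2z^2/2^j}.$$

For $z^2=2^{j+1}\log j$, the right side is $2j^{-4}$. These bounds are summable over $j\ge2$ and over the points $y=t_\alpha\pm\delta2^{-l}$, $0\le l\le j$. Hence, almost surely on $\{N_n\to\infty\}$, for all large $n$,

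$$|Q_n(t_\alpha\pm\delta2^{-l})|\le3\sqrt{N_n\log\log N_n}\qquad\text{for }0\le l\le\lceil\log_2N_n\rceil.$$

Let $v_n=(D_n+3\sqrt{N_n\log\log N_n})/(cN_n)$. Since $\omega(a_i)\to0$ and $N_n\to\infty$, we have $v_n\to0$. For large $n$, $\delta/N_n\le v_n<\delta$. So some $u=\delta2^{-l}$, with $l$ in the above range, lies in $(v_n,2v_n]$. For this $u$ the right side of (9) is false. Therefore $|\widehat t_n-t_\alpha|\le2v_n$, which is (3). ∎
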